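# Sharp Overshoot Bounds for Peri-Null Bayes Factors in the $z$-Test and the $t$-Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes factor for a wide alternative prior against a narrow 'peri-null' prior converges to the ratio of the two prior densities at the true effect size. Ly and Wagenmakers suggested reading this limit as an upper bound under the alternative and a lower bound under the null. We determine how far this reading can be pushed in the $z$-test and the $t$-test, for symmetric unimodal priors whose ratio is monotone in the absolute effect size. Call the larger of the limit and one the ceiling. In the $z$-test, at every effect size and sample size, the Bayes factor exceeds $x$ times the ceiling with probability at most $1/x$, and its mean logarithm exceeds the log ceiling by at most 1. Both bounds are best possible, and we find their exact counterparts for the $t$-test. For effect sizes drawn from the alternative prior, the $z$-test probability bound holds for all sample sizes simultaneously, up to logarithmic factors. For effect sizes drawn from the peri-null prior there is no analogous bound on the evidence for the peri-null. If the priors have Kullback–Leibler divergence at most $D$, the peak of the mean log evidence exceeds its limit on average by at most $\log x_D$, where $x_D\ge1$ solves $x-1-\log x=D$, and this too is best possible.

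**Keywords** Overshoot · Misleading evidence · Finite-sample distribution

**Mathematics Subject Classification** 62F03 · 62F15 · 62L10

> It is entirely appropriate to collect data until a point has been proven or disproven […]
>
> Edwards, Lindman and Savage, 1963

## 1 Introduction

Suppose that two hypotheses share a sampling model and differ only in the prior they give to an effect size $\delta$. The peri-null hypothesis $\mathcal H_{\tilde 0}$ uses a density $\pi_0$ concentrated near zero, and the alternative $\mathcal H_1$ uses a wider density $\pi_1$. The evidence in the data $Y^n=(Y_1,\dots,Y_n)$ is the Bayes factor

$$
\mathrm{BF}_n=\frac{p(Y^n\mid\mathcal H_1)}{p(Y^n\mid\mathcal H_{\tilde 0})}.
$$

Confirming statements of Morey and Rouder (2011), Ly and Wagenmakers (2022) proved that, for regular models and smooth priors, $\mathrm{BF}_n$ converges to the finite value $\pi_1(\delta)/\pi_0(\delta)$. From the typical sign of a Laplace correction term they also argued that the sampling mean of $\log \mathrm{BF}_n$ tends to be smaller in magnitude than its limit. They illustrated this for a $t$-test with a normal peri-null and a Cauchy alternative.

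This second claim is attractive. The limit is the evidence available to someone who knows $\delta$ exactly, and one hopes that a finite sample does not promise much more. An asymptotic expansion cannot settle the matter, however, because it is not uniform in the priors and is least accurate when the peri-null is narrow.

Previous finite-sample work is mainly of two kinds. First, the probability that a Bayes factor ever reaches $x$ against the true hypothesis is at most $1/x$ (Ville, 1939; Kerridge, 1963; Royall, 2000). This guarantee averages over the prior and can fail at individual parameter values (Sanborn and Hills, 2014; de Heide and Grünwald, 2021), although the probabilities can be computed for given priors and designs (Pawel and Held, 2026). Second, one can bound the Bayes factor at the observed data over a class of priors. This has been done for point nulls (Edwards et al., 1963; Berger and Sellke, 1987), one-sided nulls (Casella and Berger, 1987), and interval nulls (Delampady, 1989). Our Lemma 1 belongs to this tradition, but concerns overlapping hypotheses and compares the Bayes factor with its own limit.

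Below we consider symmetric unimodal priors with a monotone ratio. We show, first, that the upper-bound reading is correct up to a random factor, whose worst-case distribution we find exactly for both tests and every $n$ (Theorem 1). Second, in the $z$-test with $\delta$ drawn from $\pi_1$, nearly the same bound holds for the entire path of Bayes factors (Theorem 2). Third, the lower-bound reading, which is true at $\delta=0$, can fail by an arbitrarily large factor when $\delta$ is drawn from $\pi_0$. We find the exact worst case in terms of the divergence between the priors (Theorem 3).

The inequalities in Theorem 3 come from the classical martingales of Azéma and Yor (1979), used pathwise as in Acciaio et al. (2013). See Taylor (1975) and Rogers (1993) for related laws of maxima, and Shafer et al. (2011) for the statistical role of the running maximum. What we add there is that the inequalities are sharp for well-behaved priors in the ordinary $z$-test and $t$-test.

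## 2 The Peri-Null Ceiling

Let $Y_i$ be independent $\mathcal N(\sigma\delta,\sigma^2)$ variables. In the $z$-test $\sigma=1$ is known and $T=\sqrt n\,\bar Y_n$. In the $t$-test both hypotheses give $\sigma$ the prior $\sigma^{-1}$, and $T$ is the usual statistic with $\nu=n-1\ge1$ degrees of freedom. In both cases

$$
T=(Z+\sqrt n\,\delta)/S,
$$

with $Z$ standard normal and $S>0$ independent of $Z$. Here $S=1$ in the $z$-test and $\nu S^2\sim\chi^2_\nu$ in the $t$-test. The Bayes factor is the ratio of the prior predictive densities of $T$ (e.g., Gronau et al., 2020):

$$
\mathrm{BF}_n=\frac{m_1(T)}{m_0(T)},\qquad m_j(t)=E[S\,q_j(tS)],\qquad q_j(y)=\int\varphi(y-\sqrt n\,u)\,\pi_j(u)\,du. \tag{1}
$$

We set $\mathrm{BF}_0=1$, and also $\mathrm{BF}_1=1$ in the $t$-test. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $F_k$ for the $\chi^2_k$ distribution function. The size-biased version $S'$ of $S$ is defined by $E\,h(S')=E[S\,h(S)]/E\,S$. In the $t$-test, $\nu S'^2\sim\chi^2_{\nu+1}$.

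We call a pair of priors **ordered** if $\pi_0$ and $\pi_1$ are positive, continuous, even probability densities, and both $\pi_1$ and

$$
g=\pi_0/\pi_1
$$

are nonincreasing on $[0,\infty)$. Thus larger effects are less plausible, and speak more strongly for the alternative. The limit of $\mathrm{BF}_n$ is $1/g(\delta)$, and we define the **ceiling** as

$$
c(\delta)=\max\{1,\,1/g(\delta)\}.
$$

We repeatedly use Chebyshev's association inequality: two nonincreasing functions of the same random variable have nonnegative covariance.

**Lemma 1 (The ceiling and the $p$-value).** *Let the priors be ordered, let $s\ge0$, and put $\theta=\sqrt n\,s$. For all real $y$,*

$$
c(s)\,\frac{q_0(y)}{q_1(y)}\ \ge\ p_\theta(y):=P(|Z+\theta|\ge|y|)=\Phi(\theta-|y|)+\Phi(-\theta-|y|). \tag{2}
$$

◇

*Proof.* Rescaling preserves ordered pairs, so we may take $n=1$. By symmetry we may take $y\ge0$. All integrals are over $[0,\infty)$ unless indicated otherwise. Put

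$$
\ell(u)=\varphi(y-u)+\varphi(y+u),\qquad j(u)=2\varphi(y+u),\qquad h(u)=c(s)g(u).
$$

Then $\int\ell=1$, $q_1(y)=\int\pi_1\ell$, and $c(s)q_0(y)=\int h\pi_1\ell$.

The functions $h$ and $j$ are nonincreasing, and $h$ has mean $c(s)\ge1$ under the density $2\pi_1$. Hence $\int h\pi_1j\ge\int\pi_1j$. Moreover, $\ell\ge j$ everywhere and $h\ge1$ on $[0,\theta]$. Therefore

$$
c(s)q_0(y)\ \ge\ \int\pi_1j+\int_0^\theta\pi_1(\ell-j)=\int\pi_1k,
$$

where $k=\ell$ on $[0,\theta]$ and $k=j$ on $(\theta,\infty)$.

The ratio $k/\ell$ equals 1 on $[0,\theta]$ and $2/(1+e^{2yu})$ thereafter, so it is nonincreasing. The association inequality, now under the density $\ell$, gives $\int\pi_1k\ge q_1(y)\int k$. Finally,

$$
\int k=\Phi(\theta-y)-\Phi(-\theta-y)+2\Phi(-\theta-y)=p_\theta(y).\qquad\square
$$

### 2.1 Example

Ly and Wagenmakers use a peri-null $\mathcal N(0,\kappa_0^2)$ and a Cauchy alternative with scale $\kappa_1$. This pair is ordered when $2\kappa_0^2\le\kappa_1^2$, as one sees by differentiating $\log g$ with respect to $\delta^2$.

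Take their values $\kappa_0=0.05$ and $\kappa_1=1$, and consider the $z$-test. The ceiling equals one for $|\delta|\le0.127$. By Lemma 1, $1/\mathrm{BF}_n$ is never smaller than the $p$-value for the interval hypothesis $|\delta|\le0.127$.

The same priors already show overshoot in the other direction. Here $\log g(0)\approx3.22$. At $\delta=0.1$ the limiting evidence for the peri-null is $g(0.1)\approx3.4$. At $n=200$ the peri-null predicts $\bar Y_n\sim\mathcal N(0,0.0075)$, the alternative's predictive density for $\bar Y_n$ is at most $\pi_1(0)$, and $E_\delta\bar Y_n^2=0.015$. Consequently

$$
E_\delta\log(1/\mathrm{BF}_{200})\ \ge\ \log g(0)-\tfrac12\log3-1\ >\ \log5.3 .
$$

## 3 The Limit is Nearly an Upper Bound Under the Alternative

Put $\gamma_\nu=-E\log F_{\nu+1}(\chi^2_\nu)$.

**Theorem 1 (Sharp bounds at a fixed sample size).** *Let the priors be ordered. For every $\delta$, $n$ and $x>1$, the $z$-test satisfies*

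$$
P_\delta\big(\mathrm{BF}_n\ge x\,c(\delta)\big)\le\frac1x,\qquad E_\delta\log\mathrm{BF}_n\le\log c(\delta)+1, \tag{3}
$$

*and the $t$-test, for $n\ge2$, satisfies*

$$
P_\delta\big(\mathrm{BF}_n\ge x\,c(\delta)\big)\le F_\nu\big(F_{\nu+1}^{-1}(1/x)\big),\qquad E_\delta\log\mathrm{BF}_n\le\log c(\delta)+\gamma_\nu . \tag{4}
$$

*For each $n\ge1$ ($n\ge2$ in the $t$-test) and each $c\ge1$, equality is approached along a sequence of infinitely differentiable ordered pairs and effect sizes for which the limit $1/g(\delta)$ equals $c$.* ◇

*Proof.* Let $\theta=\sqrt n\,|\delta|$. In the $z$-test, Lemma 1 gives $\mathrm{BF}_n/c(\delta)\le1/p_\theta(T)$. Under $P_\delta$ the variable $p_\theta(T)$ is uniform on $(0,1)$, which proves (3).

For the $t$-test, note that $q_1$ is a convolution of even unimodal densities and is therefore even and unimodal. So $q_1(tS')$ and $p_\theta(tS')$ are both nonincreasing in $S'$. By (1), (2) and the association inequality,

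$$
c(\delta)\frac{m_0(t)}{m_1(t)}\ \ge\ \frac{E[p_\theta(tS')\,q_1(tS')]}{E\,q_1(tS')}\ \ge\ E\,p_\theta(tS').
$$

For $t\ne0$ let $U(t)=E\,p_\theta(tS)=P_\delta(|T|\ge|t|)$, and choose $a$ with $P(S\le a)=U(t)$. Since $0\le p_\theta\le1$,

$$
(S-a)\big(p_\theta(tS)-\mathbf 1\{S\le a\}\big)\ge0.
$$

The second factor has mean zero. Taking expectations and dividing by $E\,S$ gives

$$
E\,p_\theta(tS')\ \ge\ P(S'\le a)=F_{\nu+1}\big(F_\nu^{-1}(U(t))\big).
$$

As $U(T)$ is uniform, (4) follows. The extremal priors are constructed in Appendix A. $\square$

The two tests agree for large $n$. Under $\chi^2_{\nu+1}$, the density ratio of $\chi^2_\nu$ to $\chi^2_{\nu+1}$ has variance

$$
E\,S\cdot E\,S^{-1}-1=\frac{\nu(E\,S)^2}{\nu-1}-1\le\frac1{\nu-1}\qquad(\nu\ge2).
$$

By Cauchy–Schwarz, each bound in (4) is within $(\nu-1)^{-1/2}$ of its counterpart in (3). For $x=20$ the probability bound is about $0.066$ at $n=30$ and $0.058$ at $n=100$.

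Theorem 1 identifies a frequentist hypothesis that a peri-null Bayes factor tests. In the $z$-test, rejecting when $\mathrm{BF}_n\ge1/\alpha$ has level at most $\alpha$ on the entire set

$$
\{\delta:\pi_0(\delta)\ge\pi_1(\delta)\}.
$$

No larger set has this property for all $n$ and $\alpha$, because outside it $\mathrm{BF}_n$ converges to a value above one.

A researcher who monitors the evidence sees the whole path of Bayes factors. Under $\mathcal H_1$ this costs little.

**Theorem 2 (Overshoot of the whole path under the alternative).** *Consider the $z$-test with $\delta$ drawn from $\pi_1$. There is an absolute constant $C$ such that, for every ordered pair and every $x\ge3$,*

$$
P\big(\mathrm{BF}_n\ge x\,c(\delta)\text{ for some }n\big)\le C\,\frac{\log x\,\log\log x}{x}. \tag{5}
$$

*For a fixed Cauchy alternative and the peri-null $\mathcal N(0,\kappa_0^2)$, the lower limit of this probability as $\kappa_0\to0$ is at least $1/x$.* ◇

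*Proof.* The upper bound is proved in Appendix B. For the lower bound fix $\delta\ne0$, and write $v=1/n$ and $W=\bar Y_n-\delta$. If $n\to\infty$, then

$$
\log\big(g(\delta)\,\mathrm{BF}_n\big)=\tfrac12\log\Big(1+\frac v{\kappa_0^2}\Big)+\frac{2\delta W+W^2-\delta^2v/\kappa_0^2}{2(\kappa_0^2+v)}+o_P(1).
$$

The remainder comes from the alternative and does not depend on $\kappa_0$.

Take $n=\lceil\delta^2/(u\kappa_0^4)\rceil$ for $u>0$, and recall that $\mathrm{Cov}(\bar Y_n,\bar Y_m)=\min(1/n,1/m)$. As $\kappa_0\to0$, the finite-dimensional distributions in $u$ converge to those of $\mathbb W_u-u/2$, with $\mathbb W$ a standard Brownian motion. The supremum of this process is standard exponential. Also $c(\delta)=1/g(\delta)$ for small $\kappa_0$. Refining a finite grid of values of $u$ gives the bound at $\delta$, and Fatou's lemma gives it on average. $\square$

In particular, under $\mathcal H_1$ the mean of $\log\sup_n\mathrm{BF}_n-\log c(\delta)$ in the $z$-test is at most a constant that does not depend on the ordered pair.

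## 4 The Limit is Not a Lower Bound Under the Peri-Null

Write $B_n=1/\mathrm{BF}_n$ for the evidence in favor of the peri-null. It is the posterior mean of $g$ under $\mathcal H_1$. For an ordered pair, therefore, $B_n\le g(0)$, and at $\delta=0$ the limit is an exact bound.

The purpose of a peri-null, however, is to allow $\delta\neq0$. We therefore draw $\delta$ from $\pi_0$ and measure the overshoot in two ways:

$$
R=\frac{\sup_nB_n}{g(\delta)},\qquad O=\int\Big(\sup_nE_\delta\log B_n-\log g(\delta)\Big)\pi_0(\delta)\,d\delta .
$$

The first concerns the observed path. The second concerns the curves of sampling means studied by Ly and Wagenmakers. Clearly $O\le E\log R$. For $D>0$, let $x_D>1$ be the solution of $x-1-\log x=D$. It satisfies $1+D\le x_D\le2+2D$.

**Theorem 3 (Exact worst-case overshoot under the peri-null).** *Consider either test with $\delta$ drawn from $\pi_0$. For all $K>1$, $x>1$ and $D>0$,*

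$$
\sup_{g(0)\le K}P(R\ge x)=1-K^{-1/(x-1)}, \tag{6}
$$

$$
\sup_{\int\pi_0\log g\,\le D}O\ =\sup_{\int\pi_0\log g\,\le D}E\log R\ =\ \log x_D. \tag{7}
$$

*The suprema are over ordered pairs. They are unchanged if both priors must be finite mixtures of normal densities centered at zero.* ◇

*Proof.* **Step (i): upper bounds.** Let $\mathcal F_n$ be generated by $Y^n$ in the $z$-test and by $Y^n/|Y_1|$ in the $t$-test. In the latter case, the Bayes factor with the prior $\sigma^{-1}$ equals the Bayes factor of these scale-free data (e.g., Hendriksen et al., 2021). So in both cases

$$
M_n:=\mathrm{BF}_n=E[1/g(\delta)\mid\mathcal F_n]
$$

is a martingale with $M_0=1$. It converges almost surely to $1/g(\delta)$, because $\delta=\lim T/\sqrt n$.

Put $\mu_n=\min_{i\le n}M_i\in[1/g(0),1]$ and $R_n=M_n/\mu_n$, so that $1\le R_n\to R$. For a smooth convex function $H$ on $(0,\infty)$, let

$$
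V_n=H(\mu_n)+H'(\mu_n)(M_n-\mu_n).
$$

Then $V_{n+1}-V_n\ge H'(\mu_n)(M_{n+1}-M_n)$. Indeed, equality holds if the minimum does not change. Otherwise $V_{n+1}=H(M_{n+1})$ and convexity applies. Since $H'(\mu_n)$ is bounded, $E\,V_n\ge H(1)$.

First take $H(u)=(Ku)^{-1/(x-1)}$. Then

$$
V_n=H(\mu_n)\,\frac{x-R_n}{x-1}\le1,
$$

and the limit of $V_n$ is at most $\mathbf 1\{R<x\}$. Fatou's lemma, applied to $1-V_n$, gives $P(R<x)\ge K^{-1/(x-1)}$.

Next take $H(u)=-\log u$. Then $E\,R_n\le1-E\log\mu_n$. The variables $-\log\mu_n$ are bounded and converge to $\log g(\delta)+\log R$. Hence

$$
E[R-1-\log R]\le\int\pi_0\log g\le D.
$$

The function $u\mapsto e^u-1-u$ is convex and increasing on $[0,\infty)$, so Jensen's inequality gives $E\log R\le\log x_D$.

**Step (ii): the priors.** Fix $\xi>1$, $0<\eta<1/\xi$, an integer $J\ge1$, and $0<\varepsilon<1$. Let $\pi_0$ and $\pi_1$ mix the densities $\mathcal N(0,\varepsilon^{2i})$, $i=0,\dots,J$, with respective weights

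$$
a_i=\eta(1-\eta)^i,\quad b_i=\xi\eta(1-\xi\eta)^i\quad(i<J),\qquad a_J=(1-\eta)^J,\quad b_J=(1-\xi\eta)^J.
$$

With $r=(1-\eta)/(1-\xi\eta)>1$,

$$
\frac{a_i}{b_i}=\frac{r^i}\xi\quad(i<J),\qquad\frac{a_J}{b_J}=r^J,\qquad\frac{\sum_{l\ge i}a_l}{\sum_{l\ge i}b_l}=r^i. \tag{8}
$$

Let $I$ denote the mixture component. Then $g(\delta)$ is the mean of $a_I/b_I$ given $\delta$ under $\mathcal H_1$. The ratio $a_i/b_i$ increases with $i$, and the conditional law of $I$ decreases in likelihood ratio order as $|\delta|$ grows. The pair is therefore ordered. All values of $g$ and $B_n$ lie in $[1/\xi,r^J]$.

**Step (iii): separating the scales.** Condition on $I=i$ and let $\varepsilon\to0$. Then $\delta/\varepsilon^i$ is standard normal, and at $\delta$ the other component densities are negligible relative to the $i$th. So $g(\delta)\to a_i/b_i$ in probability.

Put $n_0=0$ and $n_i=\lceil\varepsilon^{1-2i}\rceil$ for $i\ge1$. For $i\ge1$, component $l$ gives $T$ at sample size $n_i$ the predictive density

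$$
f_0(t/v_l)/v_l,\qquad v_l=(1+n_i\varepsilon^{2l})^{1/2},
$$

where $f_0$ is the density of $Z/S$. We have $v_l\to1$ for $l\ge i$ and $v_l\to\infty$ for $l<i$. Moreover, $f_0\to\varphi$ locally uniformly and $T$ is tight. By (8), $B_{n_i}\to r^i$ in probability. This also holds for $i=0$.

Thus $B_{n_I}/g(\delta)$ tends to $\xi$ on $\{I<J\}$ and to 1 on $\{I=J\}$. The data are independent of $I$ given $\delta$, so $O\ge E\log(B_{n_I}/g(\delta))$. Bounded convergence now gives, for $x<\xi$,

$$
\liminf P(R\ge x)\ge1-a_J,\qquad\liminf O\ge(1-a_J)\log\xi,
$$

$$
\int\pi_0\log g\ \to\ E[I]\log r-(1-a_J)\log\xi .
$$

For (6), take $J=\lfloor\log K/\log r\rfloor$, so that $g(0)\le K$. As $\eta\to0$ we have $a_J\to K^{-1/(\xi-1)}$. Now let $\xi\downarrow x$.

For (7), take $\xi<x_D$, let $J\to\infty$, and then let $\eta\to0$. The weight $a_J$ tends to zero, and the divergence tends to $\xi-1-\log\xi<D$. Now let $\xi\uparrow x_D$. $\square$

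The mechanism is simple. As long as $\delta$ cannot be distinguished from zero, the peri-null is credited with all the mass that it puts on still smaller effects. That credit is withdrawn once $\delta$ is resolved.

## 5 Example

The extremal pairs above change both priors. Overshoot of the same order arises when the Cauchy alternative is kept and the researcher is merely unsure about the order of magnitude of the peri-null's width.

Fix the Cauchy scale $\kappa_1$ and $\kappa_0\le\min\{1/2,\kappa_1/\sqrt2\}$. Under the peri-null let

$$
\delta=wX,\qquad w=\kappa_0e^{-N(1-U)},
$$

where $X$ is standard normal, $U$ is an independent uniform variable on $(0,1)$, and $N>0$. The width $w$ is thus log-uniform. The resulting prior is smooth, and the pair is ordered by Section 2.1. Moreover,

$$
\pi_0(\delta)\le\frac1N\int_0^\infty\varphi(\delta/v)\,\frac{dv}{v^2}=\frac1{2N|\delta|},\qquad\pi_1(\delta)\ge\frac{\pi_1(0)}{1+X^2/2}.
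$$

Consider either test at $n=\lfloor w^{-2}\rfloor\ge4$, so that $1/2\le nw^2\le1$ and $E\,T^2\le6$. Widths below $w$ have prior mass $U$. Each of them gives $T$ a predictive density of at least $f_0(t)/\sqrt2$. For normal and Student densities alike, $f_0(t)\ge e^{-t^2}/\pi$. Also $m_1\le\pi_1(0)/\sqrt n$ by (1). Consequently

$$
B_n\ge\frac{U\sqrt n\,e^{-T^2}}{\sqrt2\,\pi\,\pi_1(0)},\qquad\frac{B_n}{g(\delta)}\ge N\,\frac{U|X|\,e^{-T^2}}{\pi(1+X^2/2)}. \tag{9}
$$

As $N\to\infty$, both right-hand sides tend to infinity in probability. Hence so does $\sup_nB_n/\max\{1,g(\delta)\}$, in contrast with Theorem 2.

Taking expected logarithms in (9), with $E\log U=-1$ and $E\log|X|>-0.64$, gives $O\ge\log N-10$. The divergence is at most $\log g(0)\le N+\log(\kappa_1/\kappa_0)+1$. By (7), $O-\log N$ remains bounded as $N\to\infty$. This prior therefore attains the worst case of Theorem 3 up to an additive constant.

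## 6 Towards More General Bounds

There are three natural ways in which one might try to strengthen Theorems 1 and 2. Each meets a counterexample.

The first is to combine them, by bounding the whole path at a fixed $\delta>0$. Take the $z$-test with any Cauchy alternative, and let $g=\mathbf 1_{[-\delta,\delta]}+b\psi$. Here $\psi$ is a smooth, even, unimodal bump supported in $[-\delta/2,\delta/2]$, and $b>0$ normalizes $\pi_0$. Almost surely, the posterior under $\mathcal H_1$ approaches $\mathcal N(\bar Y_n,1/n)$ in total variation. Hence

$$
B_n-\Phi\big(\sqrt n(\delta-\bar Y_n)\big)\to0,
$$

and $\sup_n\mathrm{BF}_n=\infty$ almost surely. Now fix a sufficiently long finite horizon and smooth the indicator as in Appendix A. For any $x$, this gives ordered pairs with $c(\delta)=1$ whose Bayes factor reaches $x$ with $P_\delta$-probability arbitrarily close to one.

The second is to drop the ordering and require only that both priors be symmetric and unimodal. Exchanging the two priors of Section 5 shows that both theorems then fail.

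The third is to test several parameters with spherically symmetric priors. Observe $Y\sim\mathcal N_d(\delta,\mathrm{Id})$ with $|\delta|^2=10d$, and let $\pi_1=\mathcal N_d(0,100\,\mathrm{Id})$. Let the peri-null agree with $\pi_1$ on the ball $A=\{u:|u|^2\le10d\}$ and put its remaining mass at the origin. The ratio of prior ordinates at $\delta$ is one, whereas

$$
B_1\le P(A\mid Y,\mathcal H_1)+101^{d/2}\exp(-50|Y|^2/101).
$$

With probability tending to one as $d\to\infty$, we have $|Y|^2\ge10.5d$. The second term is then exponentially small in $d$. So is the first, by Gaussian concentration of the norm, since the posterior has covariance below $\mathrm{Id}$ and mean squared norm above $11d$. Thus the overshoot can be exponential in the dimension. For each $d$, smoothing the indicator and the point mass preserves this conclusion.

## 7 Concluding Comments

For ordered priors, the two halves of the suggestion by Ly and Wagenmakers behave differently. The geometric mean of the evidence for the alternative exceeds the ceiling by at most a factor $e$ in the $z$-test and $e^{\gamma_\nu}$ in the $t$-test, and these constants cannot be lowered. The evidence for a true peri-null can exceed its limit by a factor comparable to the expected logarithm of that limit.

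The logarithmic factors in (5) are the one gap between our upper and lower bounds. We do not know whether they can be removed, and we have proved (5) only for the $z$-test.

In practice, a fixed-sample peri-null Bayes factor with ordered priors controls errors at every effect size that the peri-null favors. Strong evidence for a peri-null of uncertain width calls for more caution, since it may shrink by a large factor with further data even when the peri-null is true.

## Appendix A: Extremal Priors for Theorem 1

Fix $n$ and $c\ge1$; constants $C$ may depend on both. We specify the priors for $\lambda=\sqrt n\,\delta$. The true value is $\lambda=\theta>1$, and $\theta$ will tend to infinity.

Let $\pi_1$ be Cauchy with scale $\theta^{3/2}$, and let

$$
g=\chi/c+b\psi .
$$

Here $\psi$ is a smooth, even, unimodal bump supported in $[-1,1]$, and $b>0$ normalizes $\pi_0=g\pi_1$. For now, $\chi=\mathbf 1_{[-\theta,\theta]}$. With $f(t\mid\lambda)=E[S\varphi(tS-\lambda)]$, and since $b\int\psi\pi_1\le1$,

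$$
c/\mathrm{BF}_n=E[\chi(\lambda)\mid T,\mathcal H_1]+\rho,\qquad0\le\rho\le c\,\frac{\sup_{|\lambda|\le1}f(T\mid\lambda)}{m_1(T)}.
$$

**Step (i): the remainder.** As a function of $\lambda$, $f(t\mid\lambda)/E\,S$ is the density of $tS'+Z'$, with $Z'$ an independent standard normal variable. By Jensen's inequality,

$$
m_1(t)=\frac{E\,S}{\pi\theta^{3/2}}\,E\Big[\frac1{1+(tS'+Z')^2/\theta^3}\Big]\ge\frac1{C\theta^{3/2}(1+t^2/\theta^3)}.
$$

Also $f(t\mid\lambda)\le C/(1+t^2)$ for $|\lambda|\le1$. In the $t$-test this follows by a change of variable, because $S$ has a bounded density. Thus

$$
\rho\le C\theta^{3/2}(1+T^2)^{-1}+C\theta^{-3/2}.
$$

Since $T=(Z+\theta)/S$, we have $E(1+T^2)^{-1}\le4/\theta^2+P(|Z|>\theta/2)$. Hence $E\rho\to0$.

**Step (ii): the main term.** The posterior under $\mathcal H_1$ is the law of $TS'+Z'$ given $T$, reweighted by $(1+\lambda^2/\theta^3)^{-1}$. This weight is at most one and tends to one in probability, because $TS'+Z'=O_P(\theta)$. The posterior probability of $[-\theta,\theta]$ therefore converges in probability to

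$$
V=\Phi(-Z)\quad\text{in the $z$-test},\qquad V=F_{\nu+1}(\nu S^2)\quad\text{in the $t$-test}.
$$

So $\mathrm{BF}_n/c$ converges in distribution to $1/V$. This variable is continuous and attains the probability bounds in (3) and (4). Moreover, $\log(\mathrm{BF}_n/c)\ge-\rho$. Fatou's lemma and $E\rho\to0$ show that the bounds on the means are approached as well.

**Step (iii): smoothing.** Replace $\chi$ by smooth, positive, even, unimodal functions that equal one on $[-\theta,\theta]$ and decrease to the indicator, and adjust $b$. The resulting pairs are ordered and have $1/g(\theta)=c$. The bound on $\rho$ is unchanged, and for fixed $\theta$ the Bayes factors converge pointwise. A diagonal sequence completes the proof. $\square$

## Appendix B: Overshoot of the Whole Path

We prove (5). Constants $C$ are now absolute. By enlarging $C$ we may assume that $L=\log x\ge6$. Write

$$
s=|\delta|,\qquad G=\log c,\qquad Z_n=\sqrt n(\bar Y_n-\delta),\qquad\Psi(z)=-\log\Phi(-z).
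$$

The sequence $(Z_n)$ is independent of $\delta$. The function $G$ is nonnegative and nondecreasing on $[0,\infty)$. The function $\Psi$ is increasing and convex, with $\Psi(z)\ge z^2/2$ and $\Psi'(z)\le z+1$ for $z\ge0$.

Since $|T|\le\sqrt n\,s+|Z_n|$, Lemma 1 gives, for every $s'\ge0$,

$$
\log\mathrm{BF}_n\le G(s')+\Psi\big(|Z_n|-\sqrt n(s'-s)\big). \tag{10}
$$

Call $n$ *early* if $n\le1/(Ls^2)$, and *late* otherwise.

**Step (i): early sample sizes.** Under $\mathcal H_1$, the posterior density of $|\delta|$ is proportional to $\pi_1(u)e^{-nu^2/2}\cosh(nu\bar Y_n)$. It increases in likelihood ratio order with $|\bar Y_n|$. Hence $\mathrm{BF}_n$ is nondecreasing in $|\bar Y_n|$.

For a fixed $m$, the complement of $\mathcal E=\{\max_{n\le m}\mathrm{BF}_n\ge x\}$ is therefore a convex subset of $\mathbb R^m$, symmetric about the origin. By Anderson's (1955) inequality, shifting a centered normal distribution cannot increase the probability of such a set. So $P_0(\mathcal E)\le P_u(\mathcal E)$ for every effect size $u$. Averaging over $\pi_0$ and applying Ville's inequality gives $P_0(\mathcal E)\le1/x$.

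Take $m=\lfloor1/(Ls^2)\rfloor$ and let $\Psi(z)=L$. By the Neyman–Pearson lemma and convexity of $\Psi$,

$$
P_\delta(\mathcal E)\le\Phi(-z+L^{-1/2})\le\exp\big\{-L+(\sqrt{2L}+1)/\sqrt L\big\}\le e^2/x.
$$

As $c\ge1$, this bounds the probability of an early overshoot.

**Step (ii): the noise in a block.** Let $\zeta_k=\max\{|Z_n|:4^k\le n<4^{k+1}\}$ for $k\ge0$. For integers $j\ge1$,

$$
P\big(\Psi(\zeta_k)\ge j\big)\le Cje^{-j}. \tag{11}
$$

To see this, let $\Psi(z)=j$ and cover the block by at most $Cj$ intervals $[a,a(1+1/j)]$. Embed the partial sums $\sqrt nZ_n$ in a Brownian motion. By the reflection principle, the probability that $|Z_n|\ge z$ somewhere in one such interval is at most

$$
4\Phi\big(-z+z/(2j)\big)\le4\exp\{-j+z(z+1)/(2j)\}\le4e^{2-j}.
$$

**Step (iii): what a late overshoot requires.** Suppose that $\log\mathrm{BF}_n\ge L+G(s)$ for a late $n$ in block $k$, and let $j=\lfloor\Psi(\zeta_k)\rfloor$.

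Taking $s'=s$ in (10) shows that $j\ge\lfloor L\rfloor$. Hence $j\ge2\sqrt L$ and $\zeta_k\le\sqrt{2j+2}\le j$.

Taking $s'=s+j2^{-k}$ makes the argument of $\Psi$ in (10) nonpositive. Therefore

$$
G(s+j2^{-k})-G(s)\ge L-\log2\ge1. \tag{12}
$$

Since $n$ is late, $2^{-k}<2s\sqrt L\le js$. We may thus also take $s'=s-2^{-k}/j$. The last term of (10) is then at most $\Psi(\zeta_k+2/j)\le j+1+(2/j)(j+2)\le j+4$. It follows that

$$
2^{-k}/j\le s\qquad\text{and}\qquad G(s)-G(s-2^{-k}/j)\le j. \tag{13}
$$

Let $N_j(s)$ count the indices $k$ that satisfy (12) and (13). By independence and (11), a late overshoot has probability at most

$$
C\sum_{j\ge\lfloor L\rfloor}je^{-j}\,E\,N_j(s). \tag{14}
$$

**Step (iv): counting the blocks.** Partition $[0,\infty)$ into the intervals $I_i=\{i\le G<i+1\}$, $i\ge0$. For nonempty $I_i$, let $e_i$ be its right endpoint and put $J_i=\{i-j\le G<i+1\}$.

Suppose that $s\in I_i$ and that $k$ is counted by $N_j(s)$. By (12), $e_i\le s+j2^{-k}$. By (13), both $s$ and $s-2^{-k}/j$ lie in $J_i$. Hence

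$$
(e_i-s)/j\le2^{-k}\le j\,|J_i|.
$$

Define $Q(s)=|J_i|/(e_i-s)\ge1$ if $e_i<\infty$. If $e_i=\infty$, then $N_j(s)=0$ and we put $Q(s)=1$. In either case,

$$
N_j(s)\le1+\log_2\big(j^2Q(s)\big).
$$

For $v>1$, a point of $I_i$ with $Q\ge v$ lies in the rightmost fraction $1/v$ of the interval $J_i$. The density of $s$ is nonincreasing, so this part carries at most the fraction $1/v$ of the probability of $J_i$. Each point belongs to at most $j+1$ of the intervals $J_i$. Therefore

$$
P\big(Q(s)\ge v\big)\le(j+1)/v.
$$

It follows that $E\log Q(s)\le1+\log(j+1)$, and so $E\,N_j(s)\le C\log j$. The sum (14) is thus at most $CL(\log L)e^{-L}$. Together with Step (i), this proves (5). $\square$
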